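# A LEAVE-ONE-OUT PROOF OF THE SCORE BIAS AND THE HETEROSCEDASTIC RIDGE IN DENOISING SCORE MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A wide network trained by denoising on finitely many samples learns a distorted version of the population score. A recent replica calculation describes this distortion at small noise: the score is shifted by a gradient of the posterior uncertainty, then smoothed with a position-dependent ridge. We give a short proof of these formulas. Removing one training point produces both effects as exact identities. A variance bound and a contraction then replace the random posterior covariance by the self-consistent one. The original formulas are mean-field predictions and fail as literal equalities. We prove them with an explicit error bound, valid for every sample size, dimension and choice of dominant subspace.

## 1 INTRODUCTION

In the kernel regime, denoising score matching (DSM) is a Gaussian inference problem. For a fixed training set it is solved by completing a square. The difficulty is to average the solution over training sets.

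The paper *Spectral Bias and Finite Sample Effects in Denoising Score Matching* (Anonymous, 2027; henceforth SB) computes this average at small noise. Its main result, SB (5), (7) and (8), gives the ensemble mean and variance in terms of a self-consistent covariance $h$. The derivation uses replicas, Gaussian equivalence on fibres, a quadratic truncation, a replica-symmetric ansatz, two Gaussian damping lemmas and a linked-cluster expansion.

We show that a rank-one update replaces all of these steps. The statement needs one correction. SB displays only the remainders in the noise level and leaves the error of its mean-field approximations implicit. That error is nonzero in general (Sec. 6), so a rigorous version must account for it. We keep the formulas unchanged and bound it.

### 1.1 MAIN CONTRIBUTIONS

- **The formulas from one update.** The score bias and the heteroscedastic ridge each follow in a few lines from the Sherman–Morrison formula (Appendix A.3).
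- **A complete proof with no mean-field hypothesis.** Three short lemmas bound the error in terms of deterministic quantities (Theorem 1). The only further tools are the Efron–Stein inequality and Banach's fixed-point theorem. Existence and uniqueness of $h$ come with the proof.
- **Range of validity.** The error is small under the approximations that SB makes. It tends to zero unconditionally in high-dimensional limits of both of SB's synthetic families (Proposition 2).

## 2 RELATED WORK

**Score estimation and kernel regression.** The formulas proved here are due to SB, and we know of no other derivation of them. The fixed-dataset posterior in our Appendix A.2 appears in SB's Appendix C as a numerical device. SB's Section 5 also mentions a leave-one-out argument for the mean, although the appendix it points to carries out a replica computation. Integration by parts against the data density is the basic step of Hyvärinen (2005). Latourelle-Vigeant et al. (2026) obtain rigorous risk asymptotics for DSM by linearizing inner-product kernels.

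**Self-consistent covariances.** Position-dependent equations for the average Gaussian-process covariance go back to the variational replica theory of Malzahn & Opper (2001; 2002). Sollich & Halees (2002) approximate learning curves by rank-one updates. Rigorous results with a scalar effective ridge assume concentrated features (Cheng & Montanari, 2024; Misiakiewicz & Saeed, 2024). The closest rigorous result is Theorem 3.1 of Niu et al. (2025), which obtains the pointwise self-consistent equation for sampled rows of a matrix, also by leaving one sample out. In our notation, its sample-size condition forces $R_x/\kappa^2=O(1/\log P)$, whereas SB works at $R_x\asymp\kappa^2$. It does not treat the score bias.

**Proof techniques.** Comparing a resolvent with a deterministic operator through rank-one updates is the method of Silverstein & Bai (1995). Lemma 1 adapts the exchangeability argument of Mourtada & Rosasco (2022, Lemma 3). Lemma 3 uses the metric of Thompson (1963); Louart & Couillet (2020) use a related semi-metric for similar fixed-point equations. All three lemmas are proved in full below.

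## 3 SETUP

**Data and loss.** The clean points $x_1,\dots,x_P\in\mathbb R^d$ are independent with law $\mathrm d\mu=p\,\mathrm dx$, where $p$ is smooth and positive. The score is $s=\nabla\log p$. At noise variance $\beta$ and ridge $\kappa^2>0$, the loss is

$$\mathcal L(f)=\frac1{2\kappa^2}\sum_{\nu=1}^P\mathbb E_{\epsilon\sim\mathcal N(0,I_d)}\big|\epsilon-f(x_\nu+\sqrt\beta\,\epsilon)\big|^2. \tag{1}$$

**The ensemble.** Under the prior, $f_1,\dots,f_d$ are independent centred Gaussian processes with kernel $K\not\equiv0$. The posterior is the prior reweighted by $e^{-\mathcal L}$. This is the model of SB (14). We write $\mathbb E$ for the average over datasets. The symbols $\langle\cdot\rangle$ and $\mathrm{Cov}$ refer to the joint law of the dataset and the posterior sample.

**Regularity.** Let $\|\cdot\|_K$ be the norm of the reproducing kernel Hilbert space (RKHS) of $K$. We assume that $\nabla p$ is integrable, and that the RKHS-valued map $x\mapsto K(x,\cdot)$ is bounded with three bounded continuous derivatives. This makes precise the decay, boundedness and Taylor expansions used in SB's Appendices A.1 and A.5. The erf kernel of SB's experiments satisfies it. Set

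$$\rho=\sup_x\frac{K(x,x)}{\kappa^2},\qquad L_i=\sup_x\frac{\|\partial_{x_i}K(x,\cdot)\|_K}{\kappa},\qquad \sigma_i=L_i+\min\big(\|s_i\|_{L^2(\mu)},\sqrt P\,L_i\big).$$

The letter $C$ denotes constants that depend only on $\rho$. Remainders in $\beta$ are taken at fixed $P,d,K,\kappa$ and are uniform in the inputs.

## 4 MAIN RESULTS

### 4.1 HETEROSCEDASTIC RIDGE, MEAN, AND VARIANCE

**The self-consistent equation.** Fix any subspace $E\subseteq\mathbb R^d$. A superscript $E$ denotes the conditional average under $\mu$ over the fibre $\{x':\Pi_Ex'=\Pi_Ex\}$. Equation SB (5) is

$$h=\Big(K^{-1}+\frac{P}{\kappa^2+R^E_x}\Big)^{-1},\qquad R_x=h(x,x). \tag{2}$$

That is, $h$ is the reproducing kernel of the squared norm $\|g\|_K^2+P\int g(x)^2(\kappa^2+R_x^E)^{-1}\mathrm d\mu(x)$. The score bias is $D(x)=\frac12\nabla\log(\kappa^2+R_x)$.

**The error parameter.** Let $\mathcal B=\{g:\kappa^2\|g\|_K^2+P\int g^2\,\mathrm d\mu\le1\}$, and define

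$$\tau=\sup_{g\in\mathcal B}P\!\int g^4\,\mathrm d\mu,\qquad \omega=\sup_{g\in\mathcal B}P\!\int\frac{|R_x-R_x^E|}{\kappa^2}\,g^2\,\mathrm d\mu,\qquad \Delta=\tau^{1/4}+\omega. \tag{3}$$

Informally, $\tau$ is small when no function in $\mathcal B$ concentrates its weight on a few training points. The number $\omega$ measures the variation of $R_x$ along the fibres.

**Theorem 1.** *For all $P,d,\kappa$ and $E$, Eq. (2) has exactly one positive semidefinite solution $h$, and*

$$\langle f_i(y)\rangle=-\sqrt\beta\,\Big\{\frac P{\kappa^2}\int\mathrm d\mu(x)\,h(y,x)\big[s_i(x)+D_i(x)\big]+r_i(y)\Big\}+O(\beta^{3/2}), \tag{4}$$

$$\big|\mathrm{Cov}[f_i(x),f_j(y)]-\delta_{ij}h(x,y)\big|\le C\Delta\,\delta_{ij}\sqrt{R_xR_y}+O(\beta). \tag{5}$$

*The function $r_i$ does not depend on $\beta$ and satisfies*

$$\|r_i\|_{L^2(\mu)}\le C\Delta\,\sigma_i,\qquad |r_i(y)|\le C\Delta\,\sigma_i\sqrt{PR_y}/\kappa\quad\text{for every }y. \tag{6}$$

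*Moreover, let $\tilde h$ be the posterior covariance of Gaussian-process regression on $P-1$ random clean points with noise variance $\kappa^2$, and let $\tilde R_x=\tilde h(x,x)$. Then, with no mean-field error,*

$$\langle f_i(y)\rangle=-\frac{P\sqrt\beta}{\kappa^2}\,\mathbb E\int\mathrm d\mu(x)\,\tilde h(y,x)\Big[s_i(x)+\tfrac12\partial_i\log(\kappa^2+\tilde R_x)\Big]+O(\beta^{3/2}). \tag{7}$$

Equation (4) is SB (7), and the diagonal of (5) is SB (8). Since $s+D=\nabla\log\big(p\sqrt{\kappa^2+R_x}\big)$, SB (9) and (10) follow.

The main term in braces in (4) obeys the bounds (6) without the factor $\Delta$, so $\Delta$ is a relative error on those scales. The index $i$ may be any unit direction. Taking the supremum of $\sigma_i$ over directions therefore bounds the Euclidean length of the whole vector $r(y)$.

### 4.2 CONSTANT AND POINTWISE RIDGES

For $E=\{0\}$, the ridge in (2) is the constant $\kappa^2+\int R_x\,\mathrm d\mu$. The covariance $h$ is then diagonal in the kernel eigenbasis, and Theorem 1 gives the supervised reduction of SB's Section 4.2. For $E=\mathbb R^d$ we obtain the pointwise ridge that SB uses on image data, and $\omega=0$.

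## 5 DERIVATION SKETCH

This section is a guide to the proof in Appendix A.

**The score bias.** Let $h_P$ be the regression posterior covariance on all $P$ points. To leading order, the posterior mean is $\sqrt\beta\,\kappa^{-2}\sum_\nu\partial_{z_i}h_P(y,z)|_{z=x_\nu}$. Separating one training point $x$ from the others gives

$$h_P(y,z)=\tilde h(y,z)-\frac{\tilde h(y,x)\,\tilde h(x,z)}{\kappa^2+\tilde R_x}. \tag{8}$$

Differentiate in $z$ at $z=x$ and average over $x$. The first term gives the score after an integration by parts. The second is already $-\tilde h(y,x)\,\frac12\partial_i\log(\kappa^2+\tilde R_x)$. This yields (7).

**The ridge.** Setting $z=x$ in (8), without differentiating, multiplies $\tilde h(y,x)$ by $\kappa^2/(\kappa^2+\tilde R_x)$. This is the weight in (2). Neglecting the fluctuations of $\tilde h$ now gives all of SB's formulas.

**The error.** Lemmas 1 and 2 bound those fluctuations, so $\mathbb E\tilde h$ nearly solves the pointwise equation. Lemma 3 shows that near-solutions are close to one another.

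## 6 RANGE OF VALIDITY

**An error term is necessary.** Take $K\equiv1$ and $P=\kappa=1$. Each $f_i$ is a constant with posterior $\mathcal N(0,\frac12)$, for every $\beta$. Equation (2) reads $R=(1+R)/(2+R)$, so $R=(\sqrt5-1)/2\ne\frac12$. Thus SB (8) cannot hold with an $O(\beta)$ remainder alone.

**When the error is small.** Write $\mu_z$ for the conditional law on the fibre $z$, and set

$$\theta^2=\kappa^{-4}\sup_z\iint h(x,x')^2\,\mathrm d\mu_z(x)\,\mathrm d\mu_z(x').$$

Up to a factor of two, the double integral is the variance of a fibre second moment under SB's reference measure. The truncation in SB (41) discards these squared fluctuations, so it treats $\theta$ as negligible.

**Proposition 2.**

*(a) Suppose that on every fibre $\int g^4\mathrm d\mu_z\le M(\int g^2\mathrm d\mu_z)^2$ for all $g\in\mathcal B$, and $\mathrm{Var}_{\mu_z}(R_x/\kappa^2)\le M\theta^2$. Then $\tau,\omega\le M\theta$. Gaussian equivalence on fibres, for moments up to order four only, gives both hypotheses with $M=3$.*

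*(b) Let $K(x,y)=c\,\mathbb E_{w\sim\mathcal N(0,I_d)}[\operatorname{erf}(w\cdot x/\sqrt d)\operatorname{erf}(w\cdot y/\sqrt d)]$, with $c/\kappa^2$ bounded. Let $z$ have a fixed smooth positive density $q$ with finite variance, and let $u\sim\mathcal N(0,\sigma_\perp^2I_{d-1})$ be independent of $z$, with $\sigma_\perp$ fixed. Take $x=(z,u)$ (isotropic) or $x=(\sqrt d\,z,u)$ (anisotropic), and $E=\operatorname{span}(e_1)$. Then $\Delta\to0$ as $P\asymp d\to\infty$.*

The proof is in Appendix B. Theorem 1 does not depend on it.

## 7 DISCUSSION

The heteroscedastic ridge and the score bias come from the value and the derivative of the same rank-one correction. Neither requires Gaussian equivalence. Fibres are also unnecessary for the derivation: the pointwise ridge arises directly, and averaging it over fibres costs $\omega$.

**Limitations and future directions.** Like SB, we start from the infinite-width equilibrium model at one small noise level. The parameter $\Delta$ need not be small for every kernel and density. We have not optimized the exponent $1/4$ or the dependence of $C$ on $\rho$. The bounds therefore do not explain the numerical accuracy that SB observes at $d=64$, and they do not reach the ridgeless limit.

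## A FULL PROOF OF THE MEAN AND VARIANCE FORMULAS

### A.1 NOTATION AND CONVENTIONS

- **Units.** Replacing $(K,\kappa^2)$ by $(K/\kappa^2,1)$ divides $h$ and the posterior covariance by $\kappa^2$. It leaves the posterior mean, $D$, $\rho$, $\sigma_i$ and $\Delta$ unchanged. We therefore take $\kappa=1$.

- **Space.** Let $\mathcal H$ be the RKHS of $K$ with the equivalent norm $\|g\|^2=\|g\|_K^2+P\int g^2\mathrm d\mu$. Its unit ball is $\mathcal B$. We write $a^\top b$ for its inner product and define $\varphi_x\in\mathcal H$ by $g(x)=\varphi_x^\top g$. Operators carry the operator norm and the semidefinite order $\preceq$.

- **Operators.** Set
$$B\xi=\sqrt P\int\varphi_x\,\xi(x)\,\mathrm d\mu,\qquad \Sigma=P\int\varphi_x\varphi_x^\top\mathrm d\mu,\qquad A=I-\Sigma.$$
Then $g^\top Ag=\|g\|_K^2$, so $A$ is boundedly invertible and $\varphi_x=AK(x,\cdot)$. Since $BB^\top=\Sigma\preceq I$, we have $\|B\xi\|\le\|\xi\|_{L^2(\mu)}$. An equivalent squared norm $g^\top Tg$ has reproducing kernel $\varphi_x^\top T^{-1}\varphi_y$.

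- **Prior bounds.** Put $[a]^2=a^\top A^{-1}a\ge\|a\|^2$. Then
$$[\varphi_x]^2=K(x,x)\le\rho,\qquad[\partial_i\varphi_x]\le L_i. \tag{9}$$
In particular $g^2\le\rho$ for $g\in\mathcal B$, so $0<\tau\le\rho$.

- **Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). Let $Z,Z_1,\dots,Z_n$ be square-integrable functions of independent variables $x_1,\dots,x_n$, with $Z_\nu$ not depending on $x_\nu$. Then $\mathrm{Var}\,Z\le\sum_\nu\mathbb E(Z-Z_\nu)^2$.

### A.2 THE POSTERIOR OF A FIXED DATASET

Up to a constant, the loss (1) is $\sum_i(\frac12f_i^\top S_\beta f_i-b_i^\top f_i)$, where

$$S_\beta=\sum_\nu\mathbb E_\epsilon\big[\varphi_{x_\nu+\sqrt\beta\epsilon}\,\varphi_{x_\nu+\sqrt\beta\epsilon}^\top\big],\qquad b_i=\sum_\nu\mathbb E_\epsilon\big[\epsilon_i\,\varphi_{x_\nu+\sqrt\beta\epsilon}\big].$$

Expand the prior in a $\|\cdot\|_K$-orthonormal basis that diagonalizes the trace-class form $S_\beta$, and complete the square in each coordinate. The posterior components are independent Gaussians, with means $(A+S_\beta)^{-1}b_i$ and covariance kernel $\varphi_x^\top(A+S_\beta)^{-1}\varphi_y$.

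Define
$$G_n=\Big(A+\sum_{\nu\le n}\varphi_{x_\nu}\varphi_{x_\nu}^\top\Big)^{-1}\preceq A^{-1}.$$
Odd moments of $\epsilon$ vanish, so Taylor's theorem gives, uniformly in the dataset,

$$(A+S_\beta)^{-1}=G_P+O(\beta),\qquad (A+S_\beta)^{-1}b_i=\sqrt\beta\sum_\nu G_P\,\partial_i\varphi_{x_\nu}+O(\beta^{3/2}). \tag{10}$$

### A.3 LEAVING ONE POINT OUT

For $x=x_{n+1}$, the Sherman–Morrison formula gives

$$G_{n+1}=G_n-\frac{G_n\varphi_x\varphi_x^\top G_n}{1+\varphi_x^\top G_n\varphi_x},\qquad G_{n+1}\varphi_x=\frac{G_n\varphi_x}{1+\varphi_x^\top G_n\varphi_x}. \tag{11}$$

Write $G=G_{P-1}$. Then $\tilde h(x,y)=\varphi_x^\top G\varphi_y$, and we set

$$\tilde D_i(x)=\tfrac12\partial_i\log(1+\tilde R_x)=\frac{\varphi_x^\top G\,\partial_i\varphi_x}{1+\tilde R_x}.$$

**The score bias.** The $P$ summands in (10) have the same expectation. By (11), the last one equals $G\big(\partial_i\varphi_x-\tilde D_i(x)\varphi_x\big)$ at $x=x_P$, and $x_P$ is independent of $G$. Integration by parts gives $\int\partial_i\varphi_x\,\mathrm d\mu=-\int\varphi_xs_i\,\mathrm d\mu$, because $p\,\varphi$ and its gradient are integrable. Hence

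$$\langle f_i\rangle=-\sqrt{\beta P}\;\mathbb E\big[GB(s_i+\tilde D_i)\big]+O(\beta^{3/2}), \tag{12}$$

which is (7). The two sides of the integration by parts also show that $\|Bs_i\|\le\min(\|s_i\|_{L^2(\mu)},\sqrt PL_i)$.

**The ridge.** Average the identity $I=G_PA+\sum_\nu G_P\varphi_{x_\nu}\varphi_{x_\nu}^\top$ in the same way:

$$I=(\mathbb EG_P)A+P\,\mathbb E\int\frac{G\varphi_x\varphi_x^\top}{1+\tilde R_x}\,\mathrm d\mu. \tag{13}$$

### A.4 SELF-AVERAGING

**Lemma 1** (Second moment). *If $n\ge\max(0,P-2)$, then $\|\mathbb EG_n^2\|\le C$.*

*Proof.* We have $\sum_{\nu\le n+1}G_{n+1}\varphi_{x_\nu}\varphi_{x_\nu}^\top G_{n+1}\preceq G_{n+1}\preceq G_n$. Take expectations and apply (11), whose denominators are at most $1+\rho$:

$$\frac{n+1}{P(1+\rho)^2}\,\mathbb E[G_n\Sigma G_n]\preceq\mathbb EG_n.$$

Here $P\le2(n+1)$. Since $G_nAG_n\preceq G_n$ and $A+\Sigma=I$, we get $\mathbb EG_n^2\preceq C\,\mathbb EG_n$. Jensen's inequality gives $\|\mathbb EG_n\|\le\|\mathbb EG_n^2\|^{1/2}$, and the claim follows. □

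Pairing with a unit vector and applying Cauchy–Schwarz, we obtain for any random vector $v$, even one that depends on $G$,

$$\|\mathbb E[Gv]\|\le C\,(\mathbb E\|v\|^2)^{1/2}. \tag{14}$$

**Lemma 2** (Fluctuations). *For $n\in\{P-1,P\}$ and fixed $a,b\in\mathcal H$,*
$$\mathrm{Var}(a^\top G_nb)\le C\sqrt\tau\,[a]^2[b]^2.$$

*Proof.* By scaling and polarization, assume $a=b$ and $[a]\le1$. Then $\|a\|\le1$ and $a^\top G_ka\le1$ for every $k$. We may assume $n\ge1$, since $G_0$ is deterministic.

For $\eta>0$ put $G_k^\eta=(G_k^{-1}+\eta I)^{-1}$. The corresponding scalar inequalities for $t/(1+\eta t)$ give

$$0\preceq G_k-G_k^\eta\preceq\eta G_k^2,\qquad (G_k^\eta)^2\preceq G_k^2,\qquad (G_k^\eta)^2\preceq G_k/\eta.$$

The variable $a^\top(G_n-G_n^\eta)a$ lies in $[0,1]$ and has mean at most $C\eta$, by Lemma 1. Its variance is therefore at most $C\eta$.

The operators $G_k^\eta$ also obey (11). Deleting $x_n$ thus changes $a^\top G_n^\eta a$ by at most $g(x_n)^2$, where $g=G_{n-1}^\eta a$ is independent of $x_n$. Moreover $\|g\|^2\le1/\eta$ and $\|g\|\le\|G_{n-1}a\|$. By Efron–Stein, the definition of $\tau$, and Lemma 1,

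$$\mathrm{Var}(a^\top G_n^\eta a)\le P\,\mathbb E\!\int g^4\mathrm d\mu\le\tau\,\mathbb E\|g\|^4\le C\tau/\eta.$$

So $\mathrm{Var}(a^\top G_na)\le C(\eta+\tau/\eta)$. Take $\eta=\sqrt\tau$. □

### A.5 THE SELF-CONSISTENT MAP

Let $\mathcal Q=\{Q:I\preceq Q\preceq A^{-1}\}$, and for $Q\in\mathcal Q$ define

$$\Phi_E(Q)=\Big(A+P\int\frac{\varphi_x\varphi_x^\top}{1+(\varphi_x^\top Q\varphi_x)^E}\,\mathrm d\mu\Big)^{-1}.$$

By (9), the weights in the integral lie in $[(1+\rho)^{-1},1]$. Hence $\Phi_E(Q)\in\mathcal Q$ and $\|\Phi_E(Q)\|\le1+\rho$. The solutions of (2) are exactly the kernels $h(x,y)=\varphi_x^\top H\varphi_y$ with $H=\Phi_E(H)\in\mathcal Q$.

Thompson's metric is $d_T(Q,Q')=\min\{t\ge0:e^{-t}Q'\preceq Q\preceq e^tQ'\}$. On $\mathcal Q$ it satisfies

$$d_T(Q,Q')\le\|Q-Q'\|\le\max(\|Q\|,\|Q'\|)\;d_T(Q,Q'). \tag{15}$$

Indeed, $Q\preceq(1+\|Q-Q'\|)Q'$ and $Q-Q'\preceq(1-e^{-d_T})Q$, and the same holds with $Q$ and $Q'$ exchanged. Since $\mathcal Q$ is norm-closed and bounded, it is complete for $d_T$.

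**Lemma 3** (Contraction). *For every $E$, the map $\Phi_E$ contracts $d_T$ by the factor $\rho/(1+\rho)$.*

*Proof.* Let $t=d_T(Q,Q')$. The numbers $(\varphi_x^\top Q\varphi_x)^E$ and $(\varphi_x^\top Q'\varphi_x)^E$ lie in $[0,\rho]$ and are within a factor $e^t$ of each other. On $(0,\rho]$, the derivative of $\log(1+r)$ with respect to $\log r$ is at most $\rho/(1+\rho)$. The two weights are therefore within a factor $e^{t\rho/(1+\rho)}$. Integrating, adding $A$ and inverting all preserve this comparison. □

By Banach's theorem, $\Phi_E$ has a unique fixed point $H$, so (2) has a unique solution. Since $H\succeq I$, we have $\|\varphi_x\|^2\le R_x$.

### A.6 CLOSING THE SELF-CONSISTENCY

Let $\Phi=\Phi_{\mathbb R^d}$ and $\bar G=\mathbb EG$. Averaging $G+G^{-1}\succeq2I$ and using $\mathbb E[G^{-1}]\preceq I$ shows that $\bar G\in\mathcal Q$. We check that $H$ and $\bar G$ are both nearly fixed by $\Phi$.

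The definition of $\omega$ gives $\|H^{-1}-\Phi(H)^{-1}\|\le\omega$. Hence $\|H-\Phi(H)\|\le C\omega$.

For $\bar G$, Eq. (13) gives, for every unit vector $g\in\mathcal H$,

$$\big(\bar G\,\Phi(\bar G)^{-1}-I\big)g=(\bar G-\mathbb EG_P)Ag+\mathbb E[GB\xi],\qquad \xi(x)=\sqrt P\,g(x)\Big(\frac1{1+\mathbb E\tilde R_x}-\frac1{1+\tilde R_x}\Big).$$

- **First term.** By (11), $0\preceq\bar G-\mathbb EG_P\preceq\mathbb E[G\Sigma G]/P$. Cauchy–Schwarz gives $\|\Sigma\|/P\le\sqrt{\tau/P}$. So Lemma 1 yields $\|\bar G-\mathbb EG_P\|\le C\sqrt\tau$.
- **Second term.** Lemma 2 gives $\mathbb E\|\xi\|_{L^2(\mu)}^2\le\sup_x\mathrm{Var}\,\tilde R_x\le C\sqrt\tau$. By (14), this term has norm at most $C\tau^{1/4}$.

Multiplying on the right by $\Phi(\bar G)$ and using $\tau\le\rho$, we get $\|\bar G-\Phi(\bar G)\|\le C\tau^{1/4}$. The triangle inequality, (15) and Lemma 3 now give

$$d_T(\bar G,H)\le C\tau^{1/4}+\frac\rho{1+\rho}\,d_T(\bar G,H)+C\omega.$$

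Thus $d_T(\bar G,H)\le C\Delta$. Both operators have norm at most $C$, so (15) gives $\|\bar G-H\|\le C\Delta$. Combining this with the bound on $\bar G-\mathbb EG_P$ and Lemma 2, we obtain for $n\in\{P-1,P\}$

$$\|\mathbb EG_n-H\|\le C\Delta,\qquad \mathbb E\,|a^\top(G_n-H)b|^2\le C\Delta^2[a]^2[b]^2. \tag{16}$$

### A.7 MEAN PREDICTOR

By (12), Eq. (4) holds with $r_i(y)=\sqrt P\,\varphi_y^\top v$, where

$$v=(\bar G-H)B(s_i+D_i)+\mathbb E\big[GB(\tilde D_i-D_i)\big].$$

From $D_i(x)=\varphi_x^\top H\partial_i\varphi_x/(1+R_x)$ and (9), we get $|D_i|\le CL_i$ and

$$\tilde D_i(x)-D_i(x)=\frac{\varphi_x^\top(G-H)\big(\partial_i\varphi_x-D_i(x)\varphi_x\big)}{1+\tilde R_x}.$$

By (16), the mean square of this difference is at most $C\Delta^2L_i^2$ for every $x$. Equations (14) and (16) therefore give $\|v\|\le C\Delta\sigma_i$. Finally, $\|r_i\|_{L^2(\mu)}\le\|v\|$ and $|r_i(y)|\le\sqrt{PR_y}\,\|v\|$. This proves (6).

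### A.8 VARIANCE

The posterior means are $O(\sqrt\beta)$ uniformly in the dataset. By (10) and the law of total covariance,

$$\mathrm{Cov}[f_i(x),f_j(y)]=\delta_{ij}\,\varphi_x^\top(\mathbb EG_P)\varphi_y+O(\beta).$$

Equation (5) follows from (16) and $\|\varphi_x\|^2\le R_x$. This completes the proof of Theorem 1. □

The second bound in (16) also justifies SB's description of the ensemble as a Gaussian field. Each posterior is Gaussian, and its covariance is within $C\Delta+O(\beta)$ of $\delta_{ij}h(x,y)$ in root mean square.

## B PROOF OF PROPOSITION 2

We keep $\kappa=1$.

**(a) Gaussian equivalence.** Let $\psi_x=H^{1/2}\varphi_x$ and $V_z=\int\psi_x\psi_x^\top\mathrm d\mu_z$. The Hilbert–Schmidt norm satisfies $\|V_z\|_{\rm HS}^2=\iint h^2\,\mathrm d\mu_z\mathrm d\mu_z\le\theta^2$. Since $H\succeq I$, every $g\in\mathcal B$ has $\int g^2\mathrm d\mu_z\le\|V_z\|\le\theta$.

The hypotheses and Cauchy–Schwarz now bound both $\int g^4\mathrm d\mu_z$ and $\int|R_x-R_x^E|\,g^2\mathrm d\mu_z$ by $M\theta\int g^2\mathrm d\mu_z$. Averaging over $z$ and using $P\int g^2\mathrm d\mu\le1$ gives $\tau,\omega\le M\theta$.

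Suppose the moments of $\psi_x$ on a fibre agree, up to order four, with those of a Gaussian of mean $m$ and covariance $W$. Then $\int g^4\mathrm d\mu_z\le3(\int g^2\mathrm d\mu_z)^2$. Also, $R_x=\|\psi_x\|^2$ has variance

$$2\operatorname{Tr}W^2+4m^\top Wm\le2\|W+mm^\top\|_{\rm HS}^2\le2\theta^2.$$

**(b) Synthetic families.** All estimates below are uniform in $g\in\mathcal B$. Since $\|K(x,\cdot)-K(y,\cdot)\|_K=O(|x-y|/\sqrt d)$, the functions $g$ and $R_x$ are bounded and $O(d^{-1/2})$-Lipschitz. Let $\bar g(z)$ be the fibre average of $g$, so that $P\int\bar g^2q\le1$.

An $\ell$-Lipschitz function of a standard Gaussian vector is within $O(\ell)$ of its mean in $L^4$ (Boucheron et al., 2013, Theorem 5.6). Apply this on each fibre to $g$ and to $R_x$. As $P\asymp d$,

$$\tau\le8\sup_gP\!\int\bar g^4q+O(1/d),\qquad \omega\le\sqrt{P\tau}\,\|R-R^E\|_{L^2(\mu)}=O(\sqrt\tau).$$

It remains to show that $\sup_gP\int\bar g^4q\to0$.

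*Isotropic case.* We have $|\int\bar g\,q|\le P^{-1/2}$, so the Lipschitz bound gives $|\bar g(z)|=O\big(\min\{1,(1+|z|)/\sqrt d\}\big)$. Therefore

$$P\,\bar g(z)^4=O\Big((1+|z|)^2\min\{1,(1+|z|)^2/d\}\Big).$$

The integral against $q$ tends to zero by dominated convergence.

*Anisotropic case.* Now $\bar g$ is $O(1)$-Lipschitz in $z$. Write $g(x)=\mathbb E_w[a(w)\operatorname{erf}(w_1z+\zeta)]$, where $\mathbb E_w[a^2]=O(1)$ and $\zeta=(w_2,\dots,w_d)\cdot u/\sqrt d$. The variance of $\zeta$ is at most $\sigma_\perp^2$. Hence, as $z\to\pm\infty$, the erf factor converges to $\pm\operatorname{sign}w_1$ in $L^2(w,u)$, uniformly in $d$.

The functions $\bar g$, over all $d$, thus form a bounded equicontinuous family on $[-\infty,\infty]$. Any uniform limit as $d\to\infty$ satisfies $\int\bar g^2q=0$, and so vanishes because $q>0$. The Arzelà–Ascoli theorem gives $\sup_g\|\bar g\|_\infty\to0$. Since $P\int\bar g^4q\le\|\bar g\|_\infty^2$, the proof is complete. □
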